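# Sequential Sampling Selection with Many Normal Alternatives: An Approximation Scheme

Claude

*Autonomous unpublished manuscript*

An analyst pays for noisy samples from $k$ alternatives and then selects one of them or a known standard. Chick and Frazier (2012) solved this problem for $k=1$, up to a diffusion approximation, and proposed heuristics for $k>1$. This paper solves it to any fixed accuracy for every $k$, in their model of independent normal priors and normal samples with known variances. For each $\varepsilon>0$, a randomized procedure loses at most $\varepsilon$ times the smaller of two quantities. One is the optimal gain over the standard. The other is $\max_i(c_i(\sigma_i^2+\tau_i^2))^{1/3}$, where $c_i$, $\sigma_i^2$, and $\tau_i^2$ are the sampling cost, sampling variance, and prior variance. Given exact real arithmetic and the solutions of the one-alternative problems, the work is polynomial in $k$ and in the sampling horizon, with a degree that does not depend on $\varepsilon$. The constant factor depends only on $\varepsilon$, but it is far too large for practical use.

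*Key words*: simulation; ranking and selection; dynamic programming; Bayesian; approximation scheme; Gittins index

---

This paper concerns the choice among finitely many alternatives whose mean rewards must be learned from costly samples. An analyst who compares system designs by simulation, for instance, must decide after each replication which design to simulate next and whether further replications are worth their price. The objective is the expected reward of the selected alternative less the total cost of sampling.

Chick and Frazier (2012) formulated this *sampling selection problem* as a dynamic program (DP). For one unknown alternative they reduced it, through a diffusion approximation, to a single standardized stopping problem. For $k>1$ the state space of the DP grows exponentially with $k$. Their procedures for that case perform well in experiments but have no performance guarantee.

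Later exact results treat two unknown alternatives in continuous time (Fudenberg et al. 2018, Liang et al. 2022). Chick et al. (2026) study a frequentist form of the objective. For general $k$, the best guarantees that we know are constant fractions of the optimal reward. When each alternative is an explicitly given finite decision process, Bowers et al. (2025) obtain essentially $1/2$, and Chawla et al. (2025) obtain $1-1/e$. Guha (2026) obtains $0.43$ for the related problem with a hard budget.

The closest approximation schemes are for the search problem of Weitzman (1979) with nonobligatory inspection (Beyhaghi and Cai 2023, Fu et al. 2023, Beyhaghi et al. 2026). There, one inspection reveals an alternative completely. Here, an alternative may be sampled, set aside, and resumed many times, and it may be selected at any point.

We obtain the fraction $1-\varepsilon$ of the optimal gain for the normal model with known variances, with no restriction on how priors, variances, and costs differ across alternatives. We also obtain an additive guarantee that does not grow with $k$. The additive guarantee matters when samples are cheap, because then many procedures earn nearly all of the reward. Section 1 states the result and the model of computation. Section 2 gives estimates for one alternative, and §3 gives bounds for the value function. Section 4 treats problems whose relevant rewards lie in a bounded range, and §5 removes that restriction.

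Several tools come from earlier work. The upper bound in §3 is Whittle's (1980); see also Brown and Smith (2013) and Chawla et al. (2024). Charging costs through the running minimum of an index follows Weber (1992), Dumitriu et al. (2003), Kleinberg et al. (2016), and Gupta et al. (2019). Comparing alternatives one at a time with restricted versions follows Scully and Doval (2024). Poisson blocks were used by Li and Yuan (2013) and Fu et al. (2018), and shifted grids by Hochbaum and Maass (1985). The new steps are a reduction of all but boundedly many normal alternatives to single-inspection boxes, and a decomposition of the problem by levels of reward.

## 1. The Problem and the Main Result

Alternative $i=1,\dots,k$ has an unknown mean $U_i\sim\texttt{Normal}(\mu_i,\tau_i^2)$, where $\tau_i^2=\sigma_i^2/n_i$ and $n_i>0$. The $U_i$ are independent. Given the means, samples are independent. Each sample of alternative $i$ is $\texttt{Normal}(U_i,\sigma_i^2)$ and costs $c_i>0$. The standard has the known reward $U_0=m$.

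A nonanticipative policy $\pi$, possibly randomized, takes $N_i$ samples of alternative $i$ and then selects $I\in\{0,\dots,k\}$. Its value is
$$V^\pi=\mathrm E_\pi\Big[U_I-\sum_i c_iN_i\Big].$$
We write $V(x;\lambda)$ for the optimal value from belief state $x$ when the standard is $\lambda$, and $V^*$ for the optimal value of the given problem.

Chick and Frazier (2012, Proposition 2 and the proof of Proposition 3) show that an optimal policy exists, and that it never samples alternative $i$ once $n_i$ plus the number of samples of $i$ exceeds $\sigma_i^2/(2\pi c_i^2)$. We may therefore consider only policies with bounded sample sizes. Define
$$\bar N=1+\max_i\frac{\sigma_i^2}{2\pi c_i^2},\qquad \ell_i=\big(c_i(\sigma_i^2+\tau_i^2)\big)^{1/3},\qquad \ell=\max_i\ell_i .$$

We count as one operation each step of exact real arithmetic, each evaluation of an elementary function or of the normal cdf $\Phi$, and each random variate. We also count as one operation each evaluation of the solution to a one-alternative problem, namely $b_t$, $g_t(\lambda)$, or the right derivative of $g_t$, as defined in §2.

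**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C(\varepsilon)$ and a randomized procedure $\pi$ such that, on every instance of the above model,*
$$V^*-V^\pi\le\varepsilon\min\{V^*-m,\ \ell\}.$$
*A complete run uses at most $C(\varepsilon)k^3\bar N^2$ operations.*

When $n_i\ge1$, the scale $\ell_i$ is within a factor $2^{1/3}$ of $(c_i\sigma_i^2)^{1/3}$. That is the unit of reward in the standardized problem of Chick and Frazier (2012, Proposition 4). Thus, the expected sum of sampling cost and opportunity cost can be brought within any fixed fraction of the largest such unit of its minimum, for any $k$. No diffusion approximation is involved.

Proofs are collected in the appendix.

## 2. Testing One Alternative Against a Known Standard

In this section we drop the subscript $i$, including from $\ell_i$. Let $\mathcal F_t$ be the information in $t$ samples, and let $\mu_t$ and $\tau_t^2$ be the posterior mean and variance. The increments $\mu_{t+1}-\mu_t$ are independent centered normal variables with variances $h_t^2$, where
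$$h_t^2=\frac{\sigma^2}{(n+t)(n+t+1)},\qquad v_t\triangleq\mathrm{Var}(\mu_t)=\frac{\tau^2t}{n+t}.$$

The *gain* over a standard $\lambda$ is
$$g_t(\lambda)=\sup_{N\ge t}\mathrm E[(\mu_N-\lambda)^+-c(N-t)\mid\mathcal F_t],$$
where $N$ ranges over bounded stopping times. The *index* is $u_t=\inf\{\lambda:g_t(\lambda)=0\}$. By translation invariance, $b_t=u_t-\mu_t\ge0$ is deterministic. We omit the subscript $t=0$.

The *test against $\lambda$* samples until $u_t\le\lambda$, when it rejects the alternative, or until $\mu_t-b_t>\lambda$, when it accepts. The first proposition collects standard facts.

**Proposition 1.** *We have $b_t\le h_t^2/(4c)$, and $b_t=0$ once $\tau_t\le\sqrt{2\pi}\,c$. The test against $\lambda$ attains $g(\lambda)$, and sampling is optimal whenever $b_t>0$ and $|\lambda-\mu_t|\le b_t$. There is a function $W$ of the sample path such that the test accepts exactly when $W>\lambda$. It satisfies $|W-\mu|\le b$, its law is symmetric about $\mu$, and $g(\lambda)=\mathrm E(W-\lambda)^+$.*

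The next estimates hold uniformly, whether one sample carries little information or a great deal. Put $z=b/\tau$. The letter $C$ without an argument denotes an absolute constant.

**Proposition 2.**

(a) *The sequence $b_t$ is nonincreasing, and $b-b_t\le(2b+h)v_t/\tau^2$.*

(b) *For $r>0$, sampling until $\tau_t\le r$ costs at most $\ell^3/r^2$. Sampling until $b_t\le r$ costs at most $(\ell^3/(2r))^{1/2}$.*

(c) *If $0<d\le b/2$, then*
$$\mathrm P(W>u-d)\ge C^{-1}(d/b)^2(1+z)^{-5}e^{-z^2/2}.$$
*If $z\ge1$, then $\ell^3\le C\tau^3e^{-z^2/2}$.*

## 3. Bounds for the Value Function with Multiple Alternatives

Think of all sample paths as drawn in advance. Given its own randomization and the paths of the other alternatives, any policy is a one-alternative policy for $i$. Hence
$$\mathrm E\big[1\{I=i\}(\mu_{i,N_i}-\lambda)-c_iN_i\big]\le g_i(\lambda).\tag{1}$$

A policy can do without a set of alternatives by simulating them and taking the standard when one of them is chosen. So *deleting alternatives loses at most the sum of their left sides in (1)*, evaluated at $\lambda=m$ under an optimal policy.

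Define
$$\Gamma(\lambda)=\sum_ig_i(\lambda),\qquad H(\lambda)=\sum_i\mathrm P(W_i>\lambda),\qquad F_\lambda=\{\max_iW_i\le\lambda\}.$$
*Serial testing* against $\lambda$ runs the tests one after another and selects the first alternative accepted. Each test is reached with probability at least $\mathrm P(F_\lambda)$. Together with (1), this gives
$$\lambda+\mathrm P(F_\lambda)\Gamma(\lambda)\le\text{value of serial testing}\le V(x;\lambda)\le\lambda+\Gamma(\lambda).\tag{2}$$

A simple index policy already has a loss that does not grow with $k$. Let $\zeta_i$ be the first $t$ with $b_{i,t}\le\ell_i/2$, and permit alternative $i$ to be selected only after exactly $\zeta_i$ samples. The gains of this restricted alternative are
$$\tilde g_{\zeta}(\lambda)=(\mu_\zeta-\lambda)^+,\qquad \tilde g_t(\lambda)=\big(\mathrm E[\tilde g_{t+1}(\lambda)\mid\mathcal F_t]-c\big)^+\quad(t<\zeta),$$
and they define indices as in §2. The *index policy* takes the standard if no index exceeds $m$. Otherwise it finds an alternative with the largest index, selects it if it has $\zeta_i$ samples, and samples it if not.

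**Proposition 3.** *The value $V^{\rm ind}$ of the index policy satisfies*
$$\mathrm E\max\{m,\max_i(W_i-\tfrac32\ell_i)\}\le V^{\rm ind}\le V^*\le\mathrm E\max\{m,\max_iW_i\}.$$
*In particular, $V^*-V^{\rm ind}\le\frac32\ell$.*

To do better, we cut the problem at a level $\Lambda\ge m$. Let $T_i$ be the first sample count at which the index of alternative $i$ is at most $\Lambda$. On $F_\Lambda$, let $x^\Lambda$ be the state in which each $i$ has received exactly $T_i$ samples.

**Proposition 4.** *For any policy $\pi$, let $\mathcal B$ be the event that it selects some $i\ge1$ with $N_i<T_i$. Then*
$$V^\pi\le V(x;\Lambda)+\mathrm E\big[V(x^\Lambda;m)-\Lambda;\,F_\Lambda\big]+(\Lambda-m)\mathrm P(F_\Lambda\cap\mathcal B).$$
*If $\pi$ selects alternatives only in a prescribed set of their own states, then $V(x^\Lambda;m)$ may be replaced by the optimal value under the same restriction.*

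## 4. Sequential Sampling When the Indices Lie in a Bounded Range

The central step treats problems in which the initial indices are not far above the standard. Later posterior means and indices remain unbounded.

**Proposition 5.** *For every $\eta>0$ there is a randomized procedure with the following property. If $L>0$ and all initial indices are at most $m+L$, then its value is at least $V^*-\eta L$. It uses at most $C(\eta)k^2\bar N$ operations.*

The procedure separates a *core* of boundedly many alternatives from the *bulk*. Core alternatives are sampled in batches and tracked individually. A bulk alternative that matters is of one of two kinds. A *jackpot* rarely comes out only moderately well: it is either rejected or so good that the search can end. A *cheap* alternative, once it looks promising, can be measured accurately at negligible expected cost. Its excess over the standard is then nearly exponential.

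In both cases the law of the outcome, given success, hardly depends on the earlier samples. The bulk can therefore be sorted into boundedly many classes. Each class is searched in index order and acts like a Poisson source of good outcomes. A DP whose size depends only on $\eta$ decides when to sample the core, when to draw on each source, and when to stop.

## 5. Sequential Sampling with a Descending Standard

To remove the restriction on the range, the procedure acts as if the standard were some $\Lambda>m$. It solves that problem approximately, and it lowers $\Lambda$ if every alternative is rejected.

For a loss of $\varepsilon(V^*-m)$, one artificial standard is enough. It is placed where acceptances are so rare that serial testing is nearly optimal. Proposition 5 handles what remains.

For a loss of $\varepsilon\ell$, the standards descend through a randomly shifted grid whose spacing is a large multiple of $\ell$. The random shift makes it inexpensive to eliminate the last term of Proposition 4. Each round then loses an amount proportional to the probability that the search ends in that round, so the losses do not accumulate. The proof of Theorem 1 specifies both versions.

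## 6. Conclusion

With independent normal priors and known variances, the sampling selection problem can be solved to any fixed accuracy from its one-alternative solutions and DPs of bounded size. The number of alternatives enters the work only polynomially.

The constant $C(\varepsilon)$ produced by the proof is enormous, and we have not analyzed finite-precision computation. We make no claim that the procedure is preferable to existing heuristics in applications. A practical dependence on $\varepsilon$, unknown variances, and correlated priors are not addressed here.

## Appendix. Mathematical Proofs

Let $\Psi(y)=\mathrm E(Z-y)^+$ for standard normal $Z$. For $y\ge0$, $\Psi(y)$ is within absolute constant factors of $e^{-y^2/2}/(1+y^2)$.

**Proof of Proposition 1.** For $y>0$ we have $(S-y)^+\le S^2/(4y)$, and $\mathrm E(\mu_N-\mu)^2\le h^2\mathrm EN$. So $g(\mu+y)=0$ for $y\ge h^2/(4c)$, and likewise at time $t$. Perfect information is worth at most $\tau_t/\sqrt{2\pi}$, which gives the claim that $b_t=0$.

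The function $g$ is convex and nonincreasing. Symmetry of the increments gives $g(\mu-y)=y+g(\mu+y)$. Thus stopping is optimal exactly when $|\lambda-\mu_t|\ge b_t$. If $b_t>0$, continuity makes sampling optimal at equality too. Hence the test is optimal.

The test accepts exactly when $\lambda$ is below
$$W=\max_t\min\{\mu_t-b_t,\ \min_{s\le t}u_s\}.$$
Using the test for $\lambda$ against other standards shows that $-\mathrm P(W>\lambda)$ is a subgradient of $g$ at $\lambda$. Integration gives the formula for $g$. The symmetry and range of $W$ follow. Q.E.D.

**Proof of Proposition 2.** Let $|\lambda-\mu|<b$, and let $N$ be the duration of the test. Before each sample, $\mu_t-\lambda\le b$, and the next acceptance threshold is $b_{t+1}\le b$ (monotonicity is proved just below). A normal variable conditioned to exceed a threshold has mean at most one standard deviation above the larger of its mean and the threshold. Because $g\ge0$,
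$$c\,\mathrm EN\le\mathrm E(\mu_N-\lambda)^+\le(b+h)\mathrm P(W>\lambda).\tag{3}$$

(a) Adding independent centered noise to the increments cannot reduce a gain. A stopping rule may ignore the noise, and observing it separately does not change the value of a Markov stopping problem. Since $h_t$ decreases, so does $b_t$.

Also $h_{t+j}\ge\rho h_j$, where $\rho=n/(n+t)=1-v_t/\tau^2$. So the walk after time $t$ is $\rho$ times a copy of the initial walk, plus noise. Run on that copy the test against $\mu+y$, where $0\le y<b$, and let $q'>0$ be its acceptance probability. Against the standard $\mu_t+y'$, this gains more than $q'(\rho y-y')-(1-\rho)c\,\mathrm EN$. By (3), $b_t\ge\rho y-(1-\rho)(b+h)$. Let $y\uparrow b$.

(b) If $\tau>r$, the first task needs at most $1+\sigma^2/r^2\le(\tau^2+\sigma^2)/r^2$ samples. Suppose the second needs $N\ge1$ samples. Proposition 1 at times $N-1$ and $0$ gives $N-1\le\sigma/(2\sqrt{cr})$ and $1\le\tau/(2\sqrt{cr})$. Hence $cN\le\sqrt c(\sigma+\tau)/(2\sqrt r)\le(\ell^3/(2r))^{1/2}$.

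(c) Put $\lambda=u-d$ and $v^\circ=\min\{d^2/8,\ d\tau^2/(4b+2h)\}$. Let $t$ be the last time with $v_t\le v^\circ$. By (a), $b_s\ge b-d/2$ for $s\le t$. By Kolmogorov's inequality, $\max_{s\le t}|\mu_s-\mu|<d/2$ with probability at least $1/2$, and then $N\ge t+1$. Since $(t+1)h^2\ge v_{t+1}>v^\circ$,
$$\mathrm EN\ge\tfrac12\max\{1,v^\circ/h^2\}.\tag{4}$$

Take $s=\lceil b^2/h^2\rceil$. Then $v_s\ge h^2$ and $b^2/v_s\le1+z^2$. Because $g(u)=0$,
$$c(1+b^2/h^2)\ge cs\ge\sqrt{v_s}\,\Psi(b/\sqrt{v_s})\ge C^{-1}(b+h)(1+z)^{-3}e^{-z^2/2}.$$
Moreover, $\max\{1,v^\circ/h^2\}/(1+b^2/h^2)\ge v^\circ/(2b^2)$, and $h\le\tau$ gives $v^\circ\ge C^{-1}d^2(1+z)^{-2}$. With (3) and (4), this proves the first claim.

For the second, take $d=\tau/(2z)$, so that $v^\circ=\tau^2/(32z^2)$. Then
$$\frac{c\tau^2}{64z^2h^2}\le c\,\mathrm EN\le\mathrm E(U-\lambda)^+=\tau\Psi\big(z-\tfrac1{2z}\big)\le C\tau z^{-2}e^{-z^2/2}.$$
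Finally, $c\tau^4/h^2=\ell^3$. Q.E.D.

### Lemmas for the Proofs of Propositions 3 and 5

The next two lemmas are known in other forms (Whittle 1980, Weber 1992). We prove the versions that we use.

**Lemma 1.** *In a finite-horizon selection problem with independent alternatives, replace one normal alternative, at a stopping time of its own path, by a known constant. Let the constant be either its $W$, restarted at that time, or its true mean $U$. The optimal value does not decrease.*

**Proof.** By backward induction it suffices to treat time 0. Let $\varphi_y(a)$ be the optimal value when the other alternatives are in state $y$ and the constant is $a$. This is a supremum of affine functions of $a$ with slopes in $[0,1]$, and it is constant for $a\le m$. So
$$\varphi_y(a)=\varphi_y(m)+\int(a-\lambda)^+\varrho_y(d\lambda)$$
for a measure $\varrho_y$ of mass at most 1.

The function $\mathrm E\varphi_y(W)$ satisfies all of Bellman's inequalities for the original problem. For actions on other alternatives, average the inequalities for $\varphi$. For selecting this alternative, use $\mathrm E\varphi_y(W)\ge\mathrm EW=\mu$. For sampling it, integrate $\mathrm E[g_{t+1}(\lambda)\mid\mathcal F_t]\le g_t(\lambda)+c$ against $\varrho_y$. So this function dominates the optimal value. The claim for $U$ follows from $\mathrm E(U-\lambda)^+\ge g(\lambda)$. Q.E.D.

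**Lemma 2.** *For an alternative, restricted as in §3 or not, let $w_t=\min_{s\le t}u_s$. Then $g_t(w_t)=g_t(w_{t-1})$. If a policy samples it only when sampling is optimal against the standard $w_t$, then its sample size $N$ satisfies $c\,\mathrm EN=\mathrm Eg_N(w_N)$.*

**Proof.** If $w_t\ne w_{t-1}$, both gains vanish. Bellman's equation then makes $g_t(w_t)-ct$, stopped at $N$, a martingale that starts at 0. Q.E.D.

We use this lemma with the following observation. Suppose a group of alternatives is always sampled in order of largest index. A member with $u_t>w_t$ has been sampled without interruption since its index last equaled $w_t$. So it is the only such member, and its $w_t$ is at least every other index in the group. All other members have $g_t(w_t)=0$.

**Proof of Proposition 3.** The upper bound follows by applying Lemma 1 to each alternative.

For the index policy, let $\tilde W_i$ be the minimum index along the whole restricted path. Lemma 2 assigns no cost to unselected alternatives and assigns $\mu_{I,\zeta_I}-\tilde W_I$ to the selected one. By the observation, $V^{\rm ind}=\mathrm E\max\{m,\max_i\tilde W_i\}$. With a single restricted alternative the index policy is optimal, so $\tilde g_i(\lambda)=\mathrm E(\tilde W_i-\lambda)^+$.

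We claim that $\tilde g_i(\lambda)\ge g_i(\lambda')$, where $\lambda'=\lambda+\frac32\ell_i$. Run the test against $\lambda'$ up to time $\zeta_i$. If it accepts earlier, take the remaining samples and select. They cost at most $\ell_i$ by Proposition 2(b). If the test reaches $\zeta_i$, use $(\mu_\zeta-\lambda)^+\ge(u_\zeta-\lambda')^+\ge g_\zeta(\lambda')$. This proves the claim.

Since $\max\{a,y\}=a+(y-a)^+$, we may now replace the independent $\tilde W_i$ by $W_i-\frac32\ell_i$, one at a time, without increasing the expected maximum. Q.E.D.

**Proof of Proposition 4.** Count a selected alternative at its posterior mean. The reward of $\pi$ is then $Y+\sum_{i\ge0}Z_i$, where
$$Y=1_{\mathcal B}\,\mu_{I,N_I}+1_{\mathcal B^c}\Lambda-\sum_ic_i\min\{N_i,T_i\},\qquad Z_0=1\{I=0\}(m-\Lambda),$$
$$Z_i=1\{I=i,\ N_i\ge T_i\}(\mu_{i,N_i}-\Lambda)-c_i(N_i-T_i)^+.$$
The variable $Y$ is the reward, under the standard $\Lambda$, of a policy that simulates each $i$ after $T_i$. So $\mathrm EY\le V(x;\Lambda)$.

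Condition on the randomization, the other paths, and path $i$ up to $T_i$. This determines $F_\Lambda$. The conditional mean of $Z_i$ is at most 0, because the gain over $\Lambda$ vanishes at $T_i$. Hence $\mathrm EZ_i\le\mathrm E[Z_i;F_\Lambda]$. The same holds for $Z_0\le0$.

Now condition on every path up to its $T_i$, on the event $F_\Lambda$. Then $\Lambda+\sum_iZ_i-(\Lambda-m)1_{\mathcal B}$ is the reward of a policy from $x^\Lambda$ with standard $m$. That policy replays the recorded samples to $\pi$, takes the standard on $\mathcal B$, and otherwise selects as $\pi$ does. Both claims follow. Q.E.D.

### Lemma and Definitions for the Proof of Proposition 5

Let the standard be 0. Fix $\eta\in(0,1)$, an integer $A'\ge1$, and $\alpha>0$ with $1/\alpha$ an integer. Consider an alternative with $\eta\le u\le1$ and $\mu\le0$. Put $q=\mathrm P(W>0)$ and $\theta=\tau^2/b$, so that $\tau=\theta z$ and $b=\theta z^2$.

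We define two treatments. Each has an *opening time* $t_1$, a *finishing rule* used after $t_1$, an exact prize $X^\circ$, and a rounded prize $X$. Let $W'$ denote $W$ restarted at $t_1$.

*Jackpot.* Let $M=\min\{b,\theta\}^{1/4}$, and let $t_1$ be the first time with $v_t\ge bM$. The finishing rule is the test against 0. Put $X^\circ=(W')^+$. Put $X=\max\{X^\circ,A'\}$ if the test accepts, and $X=0$ otherwise.

*Cheap.* Let $t_1=\lceil n\rceil$. If $\mu_{t_1}\ge-0.9b$, the finishing rule samples until $\tau_t\le\rho\triangleq e^{-z^2/1000}$. Otherwise it takes no samples. Let $f$ be its cost and $\hat X$ the positive part of the final posterior mean. Put $X^\circ=U^+$. Obtain $X$ from $\hat X$ by rounding up to a multiple of $\alpha$ if $\hat X\le A'$, and leaving it unchanged otherwise.

For $\lambda\ge0$, the cheap treatment satisfies
$$0\le\mathrm E[(X^\circ-\lambda)^+\mid\mathcal F_{t_1}]-g_{t_1}(\lambda)\le\mathrm E\big[f+|\hat X-X^\circ|\ \big|\ \mathcal F_{t_1}\big].\tag{5}$$
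For a jackpot the middle expression is zero.

In both treatments the analyst observes the *mark* $Y=\min\{X,A'\}$. It is either 0 or an element of $\mathcal Y=\{\alpha,2\alpha,\dots,A'\}$. For a jackpot, let $\nu$ be the point mass at $A'$. For a cheap alternative, let $\nu$ be the law of the mark when $\hat X$ is exponential with mean $\theta$. Finally, define
$$w=\min_{t<t_1}u_t,\qquad\mathcal E=\{\max_{t<t_1}\mu_t>0\},\qquad\mathcal L=\{w>0\}\setminus\mathcal E,$$
$$p=1_{\mathcal L}\,\mathrm P(X^\circ>0\mid\mathcal F_{t_1-1}),\qquad\xi(y)=1_{\mathcal L}\,\mathrm P(Y=y\mid\mathcal F_{t_1-1})\quad(y\in\mathcal Y).$$

**Lemma 3.** *For each $\gamma>0$ there are $\Theta$ and $B'\ge2$, depending only on $\gamma,\eta,A',\alpha$, with the following property. Let $\eta\le u\le1$ and $\max\{b,1/q\}>B'$. Call the alternative a jackpot if $\min\{b,\theta\}\ge\Theta$. Otherwise call it cheap if $\theta\ge z^{-1/4}$, and minor if not. A minor alternative has $g(0)\le\gamma q$. The other two kinds satisfy:*

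(i) *$\mathrm P(\mathcal E)\le\gamma q$ and $\mathrm Ep\le2q$. If $t_1>1$, then $\mathrm Ep^2\le\gamma q$.*

(ii) *$\mathrm E\|\xi-p\nu\|_1\le\gamma q$.*

(iii) *$\mathrm E[|X-X^\circ|;\mathcal L]\le2\alpha q$. For a cheap alternative, $\mathrm E[f+|\hat X-X^\circ|]\le\gamma q$.*

**Proof.** Either $b>2$ or $q<1/2$. In both cases $\mu\le0$, so $b\ge\eta$. Proposition 2(c) with $d=\eta/2$ gives
$$q\ge C^{-1}(\eta/b)^2(1+z)^{-5}e^{-z^2/2}.\tag{6}$$

*Jackpots.* Limits are taken as $M\to\infty$. Let $\mathcal E'=\{\max_{t<t_1}(\mu_t-\mu)\ge b/M\}$, which contains $\mathcal E$. Since $v_{t_1-1}<bM$, the Gaussian maximal inequality gives $\mathrm P(\mathcal E')\le\exp(-b/(2M^3))$. Now $b/M^3=M\max\{1,z^2\}$ and $b/M^3\ge b^{1/4}$. By (6), $\mathrm P(\mathcal E')=o(q)$. Also, $w>0$ and $W'>0$ together imply $W>0$, so $\mathrm Ep\le q$.

Suppose $t_1>1$. On $\mathcal L\setminus\mathcal E'$, the state at time $t_1-1$ has mean at most $-b/2$ and index at most $2b/M$. The quantity $p$ is the acceptance probability from that state. We show that it tends to 0 uniformly.

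- If $z\ge M^{1/4}$, note that $U>0$ has conditional probability at least $1/2$ at acceptance. So $p\le2\Phi(-z/2)$.
- If $z<M^{1/4}$, the remaining variance is at least $\tau^2/2\ge b^2/(2\sqrt M)$. Each step has variance at most $v_1<bM\le b^2/M^3$. Divided by $b/\sqrt M$, the walk therefore runs as a Brownian motion on $[0,1]$, observed with mesh at most $M^{-2}$. With probability tending to 1, it is seen to fall by $2/\sqrt M$ before it rises by $\sqrt M/2$. Because $b_t$ is nonincreasing, the test then rejects.

Thus $\mathrm Ep^2\le\mathrm P(\mathcal E')+o(1)\mathrm Ep=o(q)$. This proves (i). Claim (ii) holds because $\xi=p\nu$.

For (iii), write $W'=\mu_{t_1}+W''$, where $|W''|\le b$ and $W''$ is independent of $\mathcal F_{t_1}$. For $0\le s\le M$, add $sh_t^2/v_{t_1}$ to each of the first $t_1$ increments. This maps $\{w>0,\ 0<W'\le A'\}$ into $\{w>0,\ s<W'\le s+A'\}$. On the former event $\mu_{t_1}-\mu\le A'+2b$, so the map multiplies the density by
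$$\exp\Big(-\frac{s(\mu_{t_1}-\mu)}{v_{t_1}}-\frac{s^2}{2v_{t_1}}\Big)\ge e^{-3}.$$
Summing over $s=0,A',2A',\ldots$ up to $M$ gives $\mathrm P(w>0,\ 0<W'\le A')\le e^3A'q/M$. Since $X$ and $X^\circ$ differ only when $0<W'\le A'$, and then by at most $A'$, (iii) follows. Fix $\Theta$ large enough for all these estimates.

Every other alternative has $b\le\Theta\max\{1,z^2\}$. By (6), letting $B'\to\infty$ forces $z\to\infty$ uniformly, and then $\theta<\Theta$. The remaining limits are taken as $z\to\infty$.

*Minor alternatives.* Put $z_0=-\mu/\tau=z-u/\tau\in[0,z]$. Sample until $\tau_t\le\theta$. The resulting posterior mean has variance at least $\tau^2(1-z^{-2})$, so its positive part has mean at least $C^{-1}\tau\Psi(z_0)$. By Proposition 2(b) and (c), the cost is at most $Cz^2\tau e^{-z^2/2}$.

Since $z^2-z_0^2\ge u/\theta\ge\eta z^{1/4}$, that cost is $o(\tau\Psi(z_0))$. Hence $g(0)\ge C^{-1}\tau\Psi(z_0)$. For fixed $d\in(0,1]$,
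$$g(d)\le\tau\Psi(z_0+d/\tau)\le C\tau\Psi(z_0)e^{-d^2/(2\theta)}=o(g(0)),$$
where we used $z_0/\tau+u/\tau^2=1/\theta$. Because $g(0)\le dq+g(d)$ and $d$ is arbitrary, $g(0)=o(q)$.

*Cheap alternatives.* Here $z^{3/4}\le\tau\le\Theta z$. So $q\ge e^{-z^2/2-o(z^2)}$ by (6). Both $\mathrm P(U>-1)$ and the density of $U$ on $[-1,\infty)$ are at most $e^{-z^2/2+o(z^2)}$. Call a quantity *negligible* if it is $O(e^{-(1/2+a)z^2})$ for some constant $a>0$. Negligible quantities are $o(q)$.

Since $v_{t_1-1}<\tau^2/2$, the probability $\mathrm P(\mathcal E)\le e^{-\mu^2/\tau^2}$ is negligible.

The event $\mu_{t_1}\ge-0.9b$ has probability at most $e^{-z^2/200+o(z^2)}$. On it, Proposition 2 gives $f\le C\tau^3e^{-z^2/2+z^2/500}$. So $\mathrm Ef$ is negligible. Off that event, $\tau_{t_1}^2\le\tau^2/2$ shows that the conditional probability of $U>0$ and the conditional mean of $U^+$ are at most $e^{-0.81z^2+o(z^2)}$.

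On that event, the final posterior mean is within $\rho z^2$ of $U$, apart from a normal tail of probability at most $2e^{-z^4/2}$. An error this small affects the positive part only if $U>-1$. It affects the mark only if $U$ is within $\rho z^2$ of $\mathcal Y\cup\{0\}$. Therefore $\Delta\triangleq\mathrm E[f+|\hat X-U^+|]$ is negligible, and so is the probability that $\hat X$ and $U^+$ give different marks.

By (5) at $\lambda=0$, $\mathrm E[U^+;W'\le0]\le\Delta$. Hence
$$\mathrm P(U>0,\ W'\le0)\le\Delta e^{az^2}+\mathrm P(0<U\le e^{-az^2}),$$
which is negligible for small $a>0$. Thus $\mathrm Ep\le\mathrm P(w>0,W'>0)+o(q)\le q+o(q)$. Claim (iii) follows because $|X-\hat X|\le\alpha1\{\hat X>0\}$.

It remains to examine the posterior at $t=t_1-1<n$. We have
$$\mu_t/\tau_t^2=\mu/\tau^2+tU/\sigma^2+Z',$$
where $Z'$ is centered normal, independent of $U$, with variance at most $1/\tau^2$. Fix $\kappa\in(0,1/4)$. The events $\{U>\kappa b\}$ and $\{U>0,\ |Z'|>\kappa/\theta\}$ have negligible probability. Outside them, $U>0$ implies the $\mathcal F_t$-measurable event
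$$G=\{|\theta\mu_t/\tau_t^2+1|\le3\kappa\}.$$
So $\mathrm E[p;G^c]$ is negligible.

On $G$ we have $-\mu_t/\tau_t\ge z/(4\sqrt2)$, so $p=o(1)$. This completes (i). Also on $G$, the posterior density of $U/\theta$ given $U>0$ is proportional to $\exp(-a_1y-a_2y^2)$, with $|a_1-1|\le3\kappa$ and $0\le a_2\le z^{-2}$. It is within $O(\kappa)+o(1)$ of the unit exponential density in total variation. Since $\kappa$ is arbitrary, (ii) follows. Q.E.D.

**Proof of Proposition 5.** Normalize $m=0$ and $L=1$. It suffices to obtain a loss of $O(\eta)$, with an absolute constant, when $1/\eta$ is an integer. Put $Q=\eta^{-2}$.

*Step 1: Thinning.* Let $\lambda_0$ be the least nonnegative multiple of $\eta$ with $H(\lambda_0)\le Q$. Then $\lambda_0\le1$. If $\lambda_0>0$, raise the standard to $\lambda_0$, and set each alternative aside independently with probability $\eta$. Deleting this reserve loses at most $\eta$ in expectation.

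Whenever the raised standard is to be taken, test the reserve serially against $\lambda_0-\eta$ instead. All those tests reject with probability at most $e^{-\eta H(\lambda_0-\eta)}\le e^{-1/\eta}$. So this substitution loses at most $\eta+e^{-1/\eta}$.

Shift the standard back to 0, and delete all alternatives with index below $\eta$. By (1) at $\lambda=\eta$, this loses at most $\eta$. We may now assume that $\eta\le u_i\le1$ and $\sum_iq_i\le Q$.

*Step 2: Core and bulk.* Given an integer $B\ge1$, choose the following constants in order.

- $K=QB$, $\eta'=\eta/K$, and $\alpha=\eta/Q$.
- An integer $A>2B+1$ with $B(1+B)/(A-2B-1)\le\eta$, and $A'=A+B$.
- An integer $D$ with $A'K\,\Phi(A'/\eta')^D\le\eta$.
- A mesh $\alpha'$, with $1/\alpha'$ an integer, such that $KD\alpha'(2+A'/\eta')\le\eta$.
- A net $\nu_1,\dots,\nu_J$ of the laws on $\mathcal Y$, of radius $\eta/(A'Q)$ in $\|\cdot\|_1$.
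- $p_0=\eta/(A'(J+Q))$.

Below, $o(1)$ denotes a quantity that tends to 0 with $\gamma$, uniformly over instances, when these constants are fixed. Choose $\gamma$ so that all such terms total at most $\eta$. Take an integer $B'(B)>B$ for which Lemma 3 holds.

Set $B_1=1$ and $B_{r+1}=B'(B_r)$. For some $r\le Q/\eta$, the alternatives with $B_r<\max\{b_i,1/q_i\}\le B_{r+1}$ have $\sum q_i\le\eta$. Delete them. This loses at most $\eta$, since $g_i(0)\le q_i$.

Put $B=B_r$. The *core* consists of the alternatives with $\max\{b_i,1/q_i\}\le B$. There are at most $K$ of them. Lemma 3 applies to the rest. Delete the minor ones, at a loss of at most $\gamma Q$, and call the remainder the *bulk*. Let $V$ be the optimal value of the remaining problem.

*Step 3: A finite DP.* For each core alternative, consider the samples taken while $b_t>\eta'$. Cut them into consecutive *batches*, each as short as possible subject to $\sum h_t^2\ge\eta'^2$. Discard an incomplete last batch.

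Assign each bulk alternative to a class $j$ whose $\nu_j$ is nearest to its $\nu$. Call it *large* if $t_1=1$ and $p_i>\gamma$, and *pooled* otherwise. A large alternative has deterministic $w_i$ and $p_i$, and there are at most $2Q/\gamma$ of them. The pooled ones satisfy $\sum\mathrm Ep_i\le2Q$ and $\sum\mathrm Ep_i^2\le2\gamma Q$.

Let $\mathcal H$ be the information in all bulk paths before their opening times. For class $j$, lay intervals of lengths $p_i$ end to end, one for each pooled member, in order of decreasing $w_i$. Let $S_j$ be their total length. Let $\omega_j(s)$ equal $w_i$ on the interval of $i$, and 0 beyond $S_j$. The procedure simulates an independent copy $(\bar\omega_j,\bar S_j)$.

For each $\lambda$, the sum $\sum p_i1\{w_i>\lambda\}$ over the pooled members of a class has variance at most $2\gamma Q$. Integrating over $\lambda\in[0,1]$ gives the first of the following bounds, and the other two follow from the same moment estimates:
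$$\mathrm E\!\int|\omega_j-\bar\omega_j|=o(1),\qquad\mathrm E|S_j-\min\{\bar S_j,3Q\}|=o(1),\qquad\mathrm E\max_{\rm pooled}p_i=o(1).\tag{7}$$

Put $R_j=\lfloor\min\{\bar S_j,3Q\}/p_0\rfloor$ and $\psi_j(w)=\int(y-w)^+\nu_j(dy)$. The function $\psi_j$ is nonincreasing, 1-Lipschitz, and at most $A'$ on $[0,1]$. The program $\mathcal D$ has the following actions.

1. Take the next batch of a core alternative whose mean exceeds $-B$ and that has had fewer than $D$ batches. The cost is the sampling cost less $\mathrm E(\mu'-A')^+$, where $\mu'$ is the new mean. Core means are rounded up to multiples of $\alpha'$.
2. Open an unopened large alternative $i$ of class $j$, at cost $p_i\psi_j(w_i)$. With probability $p_i$ this yields a mark with law $\nu_j$.
3. Buy the next *block* $r\le R_j$ of class $j$, at cost $\int_{(r-1)p_0}^{rp_0}\psi_j(\bar\omega_j(s))\,ds$. With probability $p_0$ this yields a mark with law $\nu_j$.
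4. Stop, and receive the largest of 0, the core means, and the marks obtained, capped at $A'$.

Stopping is compulsory once a mean or mark exceeds $A$. Before that, core indices are at most $A'$, so all costs are nonnegative. The value function therefore lies in $[0,A']$. The size of $\mathcal D$ is bounded in terms of $\eta$. Let $V_{\mathcal D}$ be its value.

We use the usual *perturbation bound*. Suppose a controlled process is observed through the states of a DP whose value function lies in $[0,A']$. Suppose each action's cost differs from that in the DP by $e_1$, and its transition law by $e_2$ in total variation. Sum Bellman's inequalities along a run. No policy beats the DP's value by more than the expected total of $e_1+A'e_2$, plus the error in the terminal reward. The DP's optimal policy falls short by no more than that amount.

For rounding the core, $e_1\le\alpha'$ and $e_2\le\alpha'/\eta'$ per batch, so the total is at most $\eta$. For replacing the laws $\xi_i$ by $p_i\nu_j$, Lemma 3(ii) and the radius of the net give
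$$A'\sum_i\mathrm E\|\xi_i-p_i\nu_j\|_1=O(\eta).\tag{8}$$

*Step 4: $V\le\mathrm EV_{\mathcal D}+O(\eta)$.*

(a) *The bulk becomes a set of boxes.* For a bulk alternative, let $\zeta$ be the earlier of $t_1$ and the first time its mean is positive. Remove it if its index falls to 0 or below before $\zeta$. By (1), this loses nothing. At $\zeta$, replace it by the constant $X^\circ$, or by the positive part of its restarted $W$ if $\zeta<t_1$. By Lemma 1, this also loses nothing.

An optimal policy need not select the alternative before $\zeta$. While it is sampled, $\mu_t\le0<w_t\le u_t$. By Lemma 2, its expected sampling cost is at least the expectation of a charge $g_\zeta(w_{\zeta-1})$, paid if $\zeta$ is reached. Use that charge in place of the cost.

By (5) and Lemma 3(iii), with an expected error of $O(\eta)$ we may use the prize $X_i$ and the charge $(X_i-w_i)^+$ on $\mathcal L_i$. Now reveal $\mathcal H$. Each surviving bulk alternative becomes a *box*, which can be opened once to obtain its prize. On $\mathcal L_i$ the box costs $\mathrm E[(X_i-w_i)^+\mid\mathcal H]$.

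Every box and core alternative has zero gain over the standard 1, so the conditional value lies in $[0,1]$. The event $\bigcup_i\mathcal E_i$ has probability $o(1)$, so we may keep only the boxes for which $\mathcal L_i$ holds. Condition on $\mathcal H$ for the rest of Step 4.

(b) *The core is sampled in batches.* Ending a core alternative's sampling when $b_t\le\eta'$ loses at most $\eta'$, by Lemma 1. Simulating the incomplete last batch loses at most $\eta'$, because its variance is below $\eta'^2$.

Buy each batch when its first sample is requested. Its other samples have total variance below $\eta'^2$, because $h_t$ decreases. Each has $c\le h_t^2/(4\eta')$ by Proposition 1. So unused samples cost at most $\eta'/4$ per alternative. The total loss is at most $3K\eta'=3\eta$.

(c) *Stopping above $A$ is made compulsory.* Take an optimal policy that ignores core alternatives with mean at most $-B$, whose gains vanish. Let $T$ be the first time it stops or some mean or prize exceeds $A$. Let $y_1\ge y_2$ be the two largest of the core means and opened prizes at $T$, padded with zeros.

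By (1) at $\lambda=1$, the expected cost up to $T$ is at least $\mathrm E[(y_1-1)^++(y_2-1)^+]$. The value at $T$ is at most $1+B+(y_1-1)^+$, and the initial value is nonnegative. Therefore $\mathrm E(y_2-1)^+\le1+B$.

If $y_1>A$, stopping at $T$ loses at most $B$. If also $y_2\le A-2B$, it loses nothing, by the upper bound in (2) at $\lambda=A-B$. Markov's inequality bounds the expected loss by $B(1+B)/(A-2B-1)\le\eta$.

Any excess over $A'$ is now collected as soon as it appears. We may thus cap rewards at $A'$ and subtract the expected excess from the cost of each action. Call this the *capped accounting*. In it, all costs are nonnegative, and box $i$ has prize $Y_i$ and cost $\sum_y(y-w_i)^+\xi_i(y)$.

(d) *The data are rounded.* Each batch sends a core mean to $-B$ or below with probability at least $\Phi(-A'/\eta')$. So the limit of $D$ batches loses at most $\eta$. By the perturbation bound and (8), a further $O(\eta)$ pays for rounding the core and giving box $i$ the law $p_i\nu_j$ and the cost $p_i\psi_j(w_i)$.

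(e) *Boxes become blocks.* Give each class a unit-rate Poisson process with independent marks of law $\nu_j$. Pooled boxes occupy consecutive intervals of lengths $p_i$, in the order in which they are opened. Block $r$ occupies $[(r-1)p_0,rp_0)$. Each box or block yields the mark of the first point in its interval, if there is one. This changes the two optimal values by at most $A'\sum_{\rm pooled}p_i^2$ and $A'\sum_jR_jp_0^2$.

A policy for blocks can imitate an optimal policy for boxes. It buys a block when a box first overlaps it, and simulates the block's points given its outcome. Beyond block $R_j$ it simulates all points.

Boxes of total length $s$ cost at least $\int_0^s\psi_j(\omega_j)$. So the imitator's extra cost is at most $\sum_j(A'p_0+\int|\omega_j-\bar\omega_j|)$. The terminal rewards agree unless one of the following occurs:

- a box or block contains two points;
- the box policy sees a point beyond block $R_j$;
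- an overlapped block contains a point beyond the box policy's final position.

These events have total probability at most
$$\sum_{\rm pooled}p_i^2+\sum_jR_jp_0^2+\sum_j(S_j-R_jp_0)^++Jp_0.$$
Use (7) and $\mathrm E\sum_jR_jp_0\le2Q$. The expected loss is $O(A'(J+Q)p_0)+o(1)=O(\eta)$.

*Step 5: A procedure earns $\mathrm EV_{\mathcal D}-O(\eta)$.* The procedure follows an optimal policy for $\mathcal D$, supplying it with rounded core means and observed marks. It opens a large alternative by taking one sample and applying the finishing rule.

To buy block $r$ of class $j$, it repeatedly samples the unopened pooled member with the largest positive index. A member that takes its $t_1$th sample is *opened*, and its finishing rule is applied. This continues until the total $p_i$ of the opened members reaches $rp_0$ or no member with positive index remains. The largest mark found is reported. A mark above $A$ ends the run at once with that selection.

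If a bulk mean turns positive before its opening time, the procedure *aborts*. It tests that alternative against 0, selects it if accepted, and otherwise takes the standard.

By the observation after Lemma 2, members are opened in order of decreasing $w_i$. So block $r$ opens those whose intervals in $\omega_j$ start in $[(r-1)p_0,rp_0)$. When the run ends, every unopened bulk alternative has $u_t=w_t$, except one that caused an abort. Lemma 2 therefore converts the bulk's expected sampling costs up to $\zeta$ *exactly* into the charges of Step 4(a).

After its charge, an aborting alternative nets $g_\zeta(0)-g_\zeta(w_{\zeta-1})\ge0$. An opened jackpot is selected exactly when its test accepts, so it nets
$$g_{t_1}(0)-g_{t_1}(w)=\mathrm E[\min\{X^\circ,w\}\mid\mathcal F_{t_1}].$$
An opened cheap alternative costs $g_{t_1}(w)+f$ and pays $\hat X$ if selected. By (5) and Lemma 3(iii), the true expected reward is at least that of the capped accounting, less $O(\eta)$. In that accounting, aborts lose at most $A'\sum_i\mathrm P(\mathcal E_i)=o(1)$ relative to a run that discards the offending alternative and continues.

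Condition on $\mathcal H$ and the simulated copy. The marks are then independent, with laws $\xi_i$ on $\mathcal Y$. Let $s_r$ be the total length of the members belonging to block $r$. The outcome of that block differs in total variation from its law in $\mathcal D$ by at most
$$s_r^2+|s_r-p_0|+\sum_{i\text{ in block }r}\|\xi_i-p_i\nu_j\|_1.$$
With maxima taken over pooled members, $s_r\le p_0+\max p_i$ and
$$\sum_{r\le R_j}|s_r-p_0|\le R_j\max p_i+(R_jp_0-S_j)^+.$$

On every run, the sum of $p_i\psi_j(w_i)$ over the opened pooled members of class $j$ exceeds that class's block costs by at most $A'\max p_i+\int|\omega_j-\bar\omega_j|$. The perturbation bound, with (7) and (8), now gives an expected shortfall of $O(\eta)$.

*Step 6: Work.* For a jackpot, $p_i$ is obtained from a derivative of $g_{t_1-1}$. For a cheap alternative, it is a value of $\Phi$. In both cases $t_1\le\lceil n\rceil\le\bar N$, because $b>0$. The cheap finishing rule takes at most $\bar N$ samples, because Proposition 2(c) gives $\sqrt{2\pi}\,c\le\rho$ for large $z$.

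So there are $O(k\bar N)$ real or simulated samples, each needing $O(k)$ operations. Building and solving $\mathcal D$ fits within $C(\eta)k^2\bar N$ operations. Q.E.D.

### Proof of Theorem 1

Normalize $m=0$. Let $g^*=\max_ig_i(0)$. If $g^*=0$, taking the standard is optimal by (2).

Otherwise, let $\lambda$ be the first of $g^*,2g^*,4g^*,\ldots$ with $\Gamma(\lambda)\le\lambda$. This needs $O(1+\log k)$ doublings. Since gains are 1-Lipschitz, $\Gamma(g^*/2)\ge g^*/2$, so in all cases $\Gamma(\lambda/2)\ge\lambda/2$. As in the threshold argument of Samuel-Cahn (1984), serial testing against $\lambda/2$ gives
$$V^*\ge\tfrac\lambda2\,\mathrm P(F_{\lambda/2}^c)+\Gamma(\tfrac\lambda2)\,\mathrm P(F_{\lambda/2})\ge\tfrac\lambda2.$$

Let $1/\kappa\ge2$ be an integer. We give one procedure with loss at most $10\kappa\lambda$ and another with loss at most $13\kappa\ell$. Use the first if $\lambda\le\ell$ and the second otherwise. The loss is then at most $26\kappa\min\{V^*,\ell\}$, and it suffices to take $\kappa\le\varepsilon/26$.

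**A loss of $10\kappa\lambda$.** We have $\int_\lambda^\infty H=\Gamma(\lambda)\le\lambda$. For $\Lambda=2^r\lambda$ with $r=2,\dots,1+1/\kappa$, the intervals $(\Lambda/4,\Lambda/2)$ are disjoint. So one of these levels has $\Lambda H(\Lambda/2)\le4\kappa\lambda$, and hence $H(\Lambda)\le\kappa$.

Test serially against that $\Lambda$. If all tests reject, apply Proposition 5 from $x^\Lambda$, with standard 0 and error $\kappa\lambda$. The required accuracy depends only on $\kappa$.

Apply Proposition 4 to an optimal policy. Such a policy selects an alternative only when $\mu_t-b_t\ge0$, since otherwise the test against 0 is strictly better. On $\mathcal B$, the selected alternative therefore has mean above $\Lambda/2$, and its index has always exceeded $\Lambda$.

When a path first reaches such a state, its test against $\Lambda/2$ either has accepted or will accept with conditional probability at least $1/2$. So $\mathrm P(\mathcal B)\le2H(\Lambda/2)$. By (2) and Proposition 4, the loss is at most
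$$H(\Lambda)\Gamma(\Lambda)+\kappa\lambda+2\Lambda H(\Lambda/2)\le10\kappa\lambda.$$

**A loss of $13\kappa\ell$.** Rescale so that $\ell=1$. Sampling only decreases the $\ell_i$. Put
$$a=\kappa^{-2},\qquad d=\kappa^{-3},\qquad\delta=\kappa^4,\qquad e_0=\kappa^5,\qquad R=\kappa^{-7}.$$
Draw a grid of spacing $d$ with a uniform random shift. Call the state of an alternative *clean* if $[\mu_t-b_t,\mu_t+b_t)$ contains no grid point. Let $V^\#(x)$ be the optimal value when alternatives may be selected only in clean states.

This restriction costs little. After an optimal policy has chosen an alternative, sample it until $b_t\le d4^{-j}$, for $j=0,1,\ldots$, and stop at the first clean checkpoint. The process ends because $b_t$ reaches 0. Checkpoint $j$ fails to be clean with probability at most $2\cdot4^{-j}$. By Proposition 2(b), averaging over the shift,
$$V^*-\mathrm EV^\#(x)\le(2d)^{-1/2}\Big(1+\sum_{j\ge0}2\cdot4^{-j}2^{j+1}\Big)=9(2d)^{-1/2}\le7\kappa.\tag{9}$$

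Let $\Lambda\ge0$ be a grid point. A clean selection before $T_i$ has $\mu_t-b_t>\Lambda$, so $F_\Lambda$ fails. Proposition 4 gives
$$V^\#(x)\le V(x;\Lambda)+\mathrm E[V^\#(x^\Lambda)-\Lambda;\,F_\Lambda].\tag{10}$$

The procedure works in rounds. In each round, the $W_i$ and all related quantities are restarted from the current state $x$. Let $\Lambda_0$ be the least grid point that is at least as large as every index. If $\Lambda_0\le Rd$, finish with Proposition 5, using the true standard and error $e_0$.

Otherwise we construct a grid level $\Lambda\in(0,\Lambda_0-d]$ and a round with two properties:

- On $F_\Lambda$ it ends in state $x^\Lambda$, and off $F_\Lambda$ it selects an alternative.
- If it is credited with $\Lambda$ on $F_\Lambda$, its value is at least $V(x;\Lambda)-6\kappa\,\mathrm P(F_\Lambda^c)$.

On $F_\Lambda$ the next round begins. By (10) and induction on $\Lambda_0$, these properties give $V^\#(x)-V^\pi(x)\le6\kappa$. With (9), the total loss is at most $13\kappa$.

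*Case 1: $\mathrm P(F^c_{\Lambda_0-d})\le\delta$.* Test serially against $\Lambda=\Lambda_0-d$. Here
$$\Gamma(\Lambda)\le dH(\Lambda)\le-d\log\mathrm P(F_\Lambda)\le2d\delta=2\kappa.$$
Both properties follow from (2).

*Case 2: $\mathrm P(F^c_{\Lambda_0-d})>\delta$.* Choose $\Lambda$ among $\Lambda_0-d,\dots,\Lambda_0-Rd$ so that
$$\mathrm P(\Lambda<\max_iW_i\le\Lambda+d)\le1/R.$$
Take the procedure of Proposition 5 for the standard $\Lambda$, with error $e_0$, and make three changes in order.

1. Simulate alternative $i$ after $T_i$, and take the standard if it is then chosen.
2. Before selecting an alternative whose test against $\Lambda$ is unfinished, finish that test. If it rejects, take the standard instead.
3. Before taking the standard, finish all unfinished tests serially, and select the first alternative so accepted.

None of these lowers the value. The first uses $\mathrm EZ_i\le0$ from the proof of Proposition 4, and the others use the optimality of the tests.

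The changed procedure takes the standard on $F_\Lambda$, in state $x^\Lambda$. It may also take the standard on an observable event $G\subset F_\Lambda^c$, where some test accepted earlier. On $G$, our round instead selects the first alternative whose test accepted. It remains to bound the resulting loss.

Put $\bar V(y)=\mathrm E\max\{y,\max_iW_i\}$. Evaluate the changed procedure under the standard $\Lambda+d$. By Proposition 3,
$$V(x;\Lambda)-e_0+d\big(\mathrm P(F_\Lambda)+\mathrm P(G)\big)\le\bar V(\Lambda+d)\le\bar V(\Lambda)+d\,\mathrm P(F_{\Lambda+d}).$$
Proposition 3 also gives $\bar V(\Lambda)\le V(x;\Lambda)+\frac32\mathrm P(F_\Lambda^c)$. Hence
$$\mathrm P(G)\le\frac{\frac32\mathrm P(F^c_\Lambda)+e_0}{d}+\frac1R.$$

When a test accepts, stopping is optimal. So for any $s$ further samples, the resulting mean $\mu'$ satisfies $\mathrm E(\Lambda-\mu')^+\le cs$, conditionally on the history. Take just enough samples to make the posterior variance at most $2\sqrt a$. By Proposition 2(b),
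$$\mathrm E(\Lambda-a-U)^+\le\mathrm E(\Lambda-\mu')^++\mathrm E(\mu'-U-a)^+\le\frac1{2\sqrt a}+\frac{2\sqrt a}{4a}=a^{-1/2}.$$

Apply this at the first acceptance, which can occur only on $F_\Lambda^c$. The selection on $G$ loses at most $a\,\mathrm P(G)+a^{-1/2}\mathrm P(F_\Lambda^c)$. Since $\mathrm P(F_\Lambda^c)>\delta$, the round loses at most
$$\Big(a^{-1/2}+\frac{3a}{2d}+\frac{e_0+ae_0/d+a/R}{\delta}\Big)\mathrm P(F_\Lambda^c)\le6\kappa\,\mathrm P(F^c_\Lambda),$$
as required.

Finally, a round that does not end the run takes a sample from an alternative with $b_t>0$. So there are at most $k\bar N+1$ rounds. Each uses Proposition 5 at most once, with $L=Rd$ and an accuracy that depends only on $\kappa$. The total work is at most $C(\varepsilon)k^3\bar N^2$. Q.E.D.
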